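\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\given}{\,|\,}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\M}{\mathsf M}
\newcommand{\I}{\mathcal I}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bf The Limits of Block Stability for Conditional Independence
Testing in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Shah (2026) test Granger non-causality by fitting two regressions to a
whole series of length $K$ and correlating the residuals. They justify this reuse
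of the data by assuming, partly in expectation, that the fits are stable under
deletion of one or two short blocks. We ask whether stability on the observed
series, which can be checked by refitting, could replace this assumption. For
learners with error $\delta$, the answer changes at deletion depth
$\delta\sqrt K$. Below this depth there are null models in which, with
probability tending to one, no deletion changes the fits at all and yet the test
rejects. Moreover, no test that uses such refits, and is valid for all learners
with error $\delta$, has non-trivial worst-case power against $K^{-1/2}$
alternatives. Above this depth, observed stability suffices for any learner, under
product-rate, weak dependence and envelope conditions and with known weights. If
the refits are uniformly accurate, a min--max average of them removes the need
for stability altogether. For bounded dependence windows and uniform error
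$K^{-1/2}\ll\delta\ll K^{-1/4}$, the boundary for procedures with $N$ refits, each
withholding $m$ observations, is $m\min(m,\log N)\approx K\delta^2$, up to a
factor $\log K$ in $\log N$.
\end{abstract}

\noindent{\it Keywords:} Algorithmic Stability; Black-box Inference;
Cross-fitting; Generalised Covariance Measure; Granger Causality; Lower Bounds.

\section{Introduction}

Economists, neuroscientists and clinicians often want to know whether one process
helps to predict another once the rest of the recorded past is accounted for. For
a series $(X_t,Y_t,Z_t)$ with histories $\bar X_t,\bar Y_t,\bar Z_t$, the
corresponding null hypothesis of Granger non-causality is
\begin{equation}\label{eq:null}
Y_{t+1}\indep\bar X_t\given\{\bar Y_t,\bar Z_t\},\qquad t=1,\dots,K.
\end{equation}
\citet{SS}, henceforth SS, test \eqref{eq:null} with the generalised temporal
covariance measure (GTCM). They regress $Y_{t+1}$ and features of $\bar X_t$ on the
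conditioning history, using learners of the analyst's choice, and then correlate
the residuals.

Both regressions are fitted to the series that is used for testing. With
independent observations this is harmless under the null \citep{SP}, because the
regression for $X$ never sees the responses, and conversely. In a time series it
does see them, since $Y_{t+1}$ is a predictor in the next training row. SS control
the resulting overfitting through block stability. Their two main requirements on
each regression $q$ are
\begin{equation}\label{eq:SS}
S_q=o_p(K^{-1}),\qquad K\,\E[\tilde D_q]=o(1).
\end{equation}
Here $S_q$ measures the change in the fitted values when one short block is
deleted, and $\tilde D_q$ the further change when a second is deleted. The first
requirement concerns a statistic that can be computed. The second is an
expectation, so it also constrains the learner on rare samples that were not
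observed. Even for least squares, SS verify it under extra moment conditions on
inverse Gram matrices. One might hope that the expectation is an artefact of the
proof, and that an analyst who refits and sees nothing move may trust the test.

We show that this hope is false, and we find how much refitting is needed to make
it true. Let $\delta$ be the error of the learners and let $m$ be the number of
deletions allowed in one refit.

Our main result is a lower bound (Theorem~\ref{thm:lower}). Consider any test that
accesses the learners only by refitting, and that holds its level for all learners
with error $\delta$. If $m=o(\delta\sqrt K)$, its worst-case power against the local
alternatives of SS is asymptotically at most its level, however many refits it
makes. The null theorem of SS therefore depends on the expectation in
\eqref{eq:SS}: without it, the GTCM can have size tending to one while all their
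stability statistics are exactly zero with probability tending to one. This also
happens for a fixed stationary series and a randomised histogram estimator
(Proposition~\ref{prop:example}).

The depth $\delta\sqrt K$ is sharp. If $m/(\delta\sqrt K)\to\infty$, stability of the
observed fit under deletion of $m$ blocks certifies the GTCM for any learner, under
the accuracy, dependence and envelope conditions of Theorem~\ref{thm:audit}. If the
refits are uniformly accurate and the dependence windows are bounded, then at the
same depth stability can be manufactured (Theorem~\ref{thm:stabilise}). Finally, we
determine up to a logarithm how depth trades against the number of refits
(Corollary~\ref{cor:trade}). For $\delta$ just below the usual rate $K^{-1/4}$, a
black-box procedure must withhold about $K^{1/4}$ observations at a time, and about
$K^{1/2}$ if it makes polynomially many refits. The deletions in \eqref{eq:SS}
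withhold $O(\log K)$.

\subsection{Related work}

Cross-fitting is the standard protection against reuse of data
\citep{DML}. \citet{CSA} replace it by moment conditions on stability for
independent observations, and SS develop this route for time series.
\citet{Velez} obtains validity with about $\sqrt K$ folds, and with any number of
folds under stability. These are sufficient conditions. We are not aware of an
earlier lower bound on how much data a debiased test must withhold. As in the
structure-agnostic bounds of \citet{BKW}, the learners in our lower bound are
tailored to the distribution. Their pilot estimates are independent of the test
sample, whereas our difficulty comes entirely from dependence on it.

\citet{KB} and \citet{LB} show that the stability of a black-box algorithm is hard
to test with limited data. Our audit does not try to infer a property of the
algorithm. It certifies one fit on one sample. Bagging and other ensembles give
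stability guarantees for arbitrary learners \citep{SBW,BS}, and \citet{CLB} study
what stability costs in accuracy.

Our tools come largely from differential privacy, whose relevance to data reuse
was shown by \citet{Dwork}. The exponential race in Lemma~\ref{lem:race} is a known
coupling \citep{AS}. Related devices give padded graph decompositions \citep{MPX}
and turn private algorithms into replicable ones \citep{Bun}. The operator
\eqref{eq:M} adapts the monotonisation and averaging arguments of \citet{LRSS},
which build on \citet{FDY}. The idea of searching for a large subsample whose own
subsamples are all well behaved is from \citet{KL}. \citet{LRSS} and
\citet{Steinke} bound the depth and number of queries needed to evaluate a scalar
black box privately. Their lower bounds follow from the privacy requirement, which
a valid test need not meet. Ours rests on an exact identity between a mixture of
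nulls with overfitted learners and a mixture of alternatives with perfect learners.

\subsection{Notation}

We observe $O_t=(X_t,Y_t,Z_t)$ for $t=1,\dots,K+1$, and all laws and learners may
depend on $K$. As in SS, $H_t^{Y,Z}$ and $H_t^{X,Y,Z}$ denote histories up to time
$t$, while $A_t^{Y,Z}$ and $A_t^{X,Y,Z}$ denote the observations after time $t$. We
abbreviate $H_t=H_t^{Y,Z}$ and $[K]=\{1,\dots,K\}$. The backward and forward window
lengths are $l,r\ge1$, and $w=l+r$. The letter $C$ denotes a constant that may change
between lines, and $a\ll b$ means $a=o(b)$.

\section{Method}

\subsection{The GTCM and block stability}

Let $\phi(\bar X_t)\in\mathbb R^d$ be a dictionary of fixed dimension. Put
$f_t=\E[Y_{t+1}\given H_t]$ and $g_t=\E[\phi(\bar X_t)\given H_t]$, with residuals
$\varepsilon_t=Y_{t+1}-f_t$ and $\xi_t=\phi(\bar X_t)-g_t$. A \emph{learner} is a
measurable map from a sample, possibly with deletions, and an independent seed to
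fitted functions. The learner for $f$ sees only $(Y,Z)$, and every refit uses the
same seed. For $q\in\{f,g\}$, we write $\hat q_t$ for the fitted value at the observed
history $H_t$. Given known weights $W_t$, the GTCM is
\[
T=\frac1{\sqrt K}\sum_{t=1}^KW_t(Y_{t+1}-\hat f_t)\{\phi(\bar X_t)-\hat g_t\},
\qquad Q=T^\top\hat\Sigma^{-1}T,
\]
where $\hat\Sigma$ is the empirical covariance of the summands. The oracle versions
$T^\circ,\hat\Sigma^\circ,Q^\circ$ use $f_t$ and $g_t$. The prediction errors are
$A_q=K^{-1}\sum_t\|\hat q_t-q_t\|^2$.

Let $\Delta_t=\{t+1,\dots,t+r\}\cap[K+1]$. For $I\subseteq[K]$, let $\hat q^{-I}$ be the fit
after deleting the observations in $\Delta_I=\bigcup_{t\in I}\Delta_t$. The stability
statistics of SS are
\[
S_q=\frac1K\sum_t\|\hat q_t-\hat q_t^{-\{t\}}\|^2,\qquad
D_q=\frac1K\sum_t\max_s\|\hat q_t^{-\{t\}}-\hat q_t^{-\{t,s\}}\|^2 .
\]
Multiplying the summands of $A_q,S_q,D_q$ by $\varepsilon_t^2$ for $q=g$, and by
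$\|\xi_t\|^2$ for $q=f$, gives $B_q,\tilde S_q,\tilde D_q$. Apart from \eqref{eq:SS}, SS
require of the learners that
\begin{equation}\label{eq:other}
A_q=o_p(1),\qquad A_fA_g=o_p(K^{-1}),\qquad w\,\E[B_q+\tilde S_q]=o(1),
\end{equation}
and that all six statistics have bounded second moments. Together with moment,
dependence and variance conditions on the series, these give $Q\to\chi^2_d$ in
distribution under the null (their Theorem~3.6). Their Theorem~3.7 gives a
noncentral limit under the local alternatives
\begin{equation}\label{eq:local}
\varepsilon_t=\xi_t^\top\tau/\sqrt K+\zeta_t,\qquad\E[\zeta_t\given H_t^{X,Y,Z}]=0 .
\end{equation}
Under the null, \eqref{eq:local} holds with $\tau=0$.

\subsection{Auditing the observed fit}

We measure stability at depth $m$ by
\[
D_q^{(m)}=\frac1K\sum_{t=1}^K\ \max_{1\le|I|\le m}\frac{\|\hat q_t-\hat q_t^{-I}\|^2}{|I|^2}.
\]
This statistic is observable, and for $m\ge2$ it satisfies $S_q\le D_q^{(m)}$ and
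$D_q\le9D_q^{(m)}$. Fix any sequence $\rho_K\to0$. The \emph{audited test} rejects when
$Q>\chi^2_{d,1-\alpha}$ and the event
\begin{equation}\label{eq:audit}
\mathcal E_K=\big\{K(D_f^{(m)}+D_g^{(m)})\le\rho_K\big\}
\end{equation}
occurs. The audit thus keeps the rate per deleted block in \eqref{eq:SS} and changes
only the depth.

\subsection{Stabilising an arbitrary learner}

Let $e$ be a real function on the subsets of size at most $4n$ of a finite set. For
$|J|\le n$ define
\begin{equation}\label{eq:M}
\M_ne(J)=\frac1n\sum_{k=2n}^{3n-1}\ \min_{I\supseteq J,\,|I|\le k}\ \
\max_{I'\supseteq I,\,|I'|\le4n}e(I').
\end{equation}
Partition $[K]$ into intervals $\mathcal B_1,\dots,\mathcal B_V$ of length at most
$\lceil K/V\rceil$, and let $v(t)$ index the interval containing $t$. For $J\subseteq[V]$,
let $\hat q^{[J]}=\hat q^{-I}$ with $I=\bigcup_{v\in J}\mathcal B_v$. For $n\ge2$, the
\emph{stabilised GTCM} replaces each coordinate of $\hat q_t$ by
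\[
\check q_t=\M_n\big(J\mapsto\hat q_t^{[J]}\big)(\{v(t)\}).
\]
It uses at most $(V+1)^{4n}$ refits, each withholding at most $4n(\lceil K/V\rceil+r)$
observations.

\section{Theory}

We first state the conditions on the series. The lower bound and the example then
show what shallow refits cannot do, and the last two subsections give the
converse results. Proofs are in the appendices.

\subsection{Weak temporal dependence}

\begin{assumption}\label{ass}
Equation \eqref{eq:local} holds for a fixed $\tau$, and the following conditions hold.
\begin{enumerate}
\item[(i)] The weights and the moments
$\E[\zeta_t^2+\|\xi_t\|^2+\varepsilon_t^2\|\xi_t\|^2]$ are uniformly bounded.
\item[(ii)] The functions $f_t,g_t,W_t$ and all fitted functions read only the last $l$
values of $(Y,Z)$ in their argument, and $\phi$ reads only the last $l$ values of $X$.
\item[(iii)] Both of the following sums are $o(K^{-1})$:
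\[
\sum_t\E\big[\E[\zeta_t\given H_t^{X,Y,Z},A_{t+r}^{X,Y,Z}]^2\big],\quad
\sum_t\E\Big[\max_{s:|s-t|\ge w}
\big\|\E[\xi_t\given H_t,\phi(\bar X_s),A_{t+r}^{Y,Z}]\big\|^2\Big].
\]
\end{enumerate}
\end{assumption}

Part~(i) follows from the moment conditions of SS, and part~(iii) is their
Assumption~3.2(ii)--(iii). Their Assumption~3.2(i) gives part~(ii) for $f_t$ and $g_t$,
and we impose the same window on the other objects. In our counterexamples $l=r=1$
and both sums in part~(iii) are zero.

\subsection{A lower bound for all black-box tests}

An \emph{$(m,N)$-test} is a possibly randomised test that sees the data, the fits to
the full sample, and at most $N$ adaptively chosen refits. Each refit runs the
learners on a sample in which at most $m$ observations have been deleted or
overwritten. We allow $1\le N\le\infty$.

For the lower bound there is no $Z$, $\phi(\bar X_t)=X_t$ and $W_t=1$. The pairs
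$(X_t,Y_{t+1})\in\{-1,1\}^2$ are independent over $t$, the means satisfy
$|\E X_t|\le1/2$, and $Y_1=X_{K+1}=1$. An \emph{instance} is such a law together with
deterministic learners. We compare two classes of instances.
\begin{itemize}
\item In $\mathcal N(\theta,\delta)$ all the variables are independent, so
\eqref{eq:null} holds, and $|f_t|\le8\theta$. On every input the learners return
constants, with $\hat f_t=0$ and $\max_t|\hat g_t-g_t|\le\delta$.
\item In $\mathcal A(\theta)$ we have $\E[Y_{t+1}\given X_t]=\theta(X_t-g_t)$, which is
\eqref{eq:local} with $\tau=\theta\sqrt K$. On every input the learners return the true
values $f_t=0$ and $g_t$.
\end{itemize}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\delta\le1/2$ and $0<\theta\le\delta/240$. Suppose that an $(m,N)$-test rejects with
probability at most $\alpha$ on every instance of $\mathcal N(\theta,\delta)$. Then on some
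instance of $\mathcal A(\theta)$ it rejects with probability at most $\alpha e^{C\Lambda}$,
where $C$ is universal and
\[
\Lambda=\min\Big\{\frac{m\theta}\delta,\ \
m\theta+\frac{m\theta^2}{\delta^2}+\frac\theta\delta\sqrt{m\log(N+1)}\Big\}.
\]
\end{theorem}

For $\theta=\tau/\sqrt K$ and $m\ll\delta\sqrt K$, the bound is $\alpha+o(1)$. Power is
demanded only when the learners are perfect. If $\delta\to0$, the null instances
satisfy the product rate in \eqref{eq:other}, and the GTCM would be valid on them if
$\hat g$ were independent of the sample. The obstruction is therefore due to reuse
alone. The same construction shows what can go wrong for the GTCM itself.

\begin{corollary}[Observed stability is not enough]\label{cor:fail}
Let $\delta\to0$ and $2\le m\ll\delta\sqrt K$. There are null instances with
$A_g\le\delta^2$ that satisfy every assumption of Theorem~3.6 of SS except
$K\E[\tilde D_g]=o(1)$, and have the following properties.
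\begin{enumerate}
\item[(i)] With probability tending to one, no deletion or overwriting of at most $m$
observations changes either fit. In particular $S_q=D_q=\tilde S_q=\tilde D_q=0$.
\item[(ii)] $Q\to\infty$ in probability.
\end{enumerate}
\end{corollary}

\subsection{A stationary example}

Neither time variation nor a tailored learner for $g$ is needed for the GTCM to fail.
Let $X_t$, $Y_t$ and $U_t$ be mutually independent and uniform on $\{0,2\}$, $\{-1,1\}$
and $[0,1]$, respectively. Set
\[
Z_t=U_{t-1}\ \text{ if }Y_t=1,\qquad Z_t=U_t\ \text{ if }Y_t=-1 .
\]
This series is stationary and $1$-dependent, and $X$ is independent of $(Y,Z)$. Take
$\phi(\bar X_t)=X_t$, $W_t=1$ and $\hat f=f=0$. Divide $[0,1]$ into $M$ equal bins, let
$\beta_t$ be the bin containing $Z_t$, and let $G_k$ be the sum of the retained $X_s$,
$s\in[K]$, with $\beta_s=k$. The usual projection estimator for a uniform design is
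$\hat g_t=MG_{\beta_t}/K$, which we truncate to $[0,2]$.

\begin{proposition}[Histogram regression]\label{prop:example}
\leavevmode
\begin{enumerate}
\item[(i)] Let $M/\sqrt K\to\lambda\in(0,\infty)$. Every assumption of Theorem~3.6 of SS
holds, except that \eqref{eq:SS} is replaced by the deterministic bound
$S_g+\tilde D_g=O(K^{-1})$. In distribution, $Q\to\chi^2_1(\lambda^2/16)$.
\item[(ii)] Let $M=\lceil K^\kappa\rceil$ with $1/2<\kappa<1$. Add to each $G_k$ independent
integer noise with mass function proportional to $\exp(-|\cdot|\sqrt{M/K})$. The noise
can be generated from the seed so that, for any $m\ll\sqrt{K/M}$, with probability
tending to one no deletion of at most $m$ observations changes the fit. Then
$\E A_g=O(M/K)$, every assumption of that theorem holds except
$K\E[\tilde D_g]=o(1)$, and $Q\to\infty$ in probability.
\end{enumerate}
\end{proposition}

Part~(i) shows that the rate in \eqref{eq:SS} is sharp. In part~(ii), the number of
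bins is the usual one for a H\"older exponent below $1/2$, and the added noise has
the same order as the sampling error. The way this noise is tied to the seed hides
all the instability of the estimator and removes none of the bias.

\subsection{Size and power of the audited test}

Call a version of the GTCM \emph{oracle-equivalent on} events $\mathcal E_K$ if
\[
\big(\|T-T^\circ\|+\|\hat\Sigma-\hat\Sigma^\circ\|\big)\mathbf 1_{\mathcal E_K}=o_p(1),
\]
and simply \emph{oracle-equivalent} if this holds without the indicator.

\begin{theorem}[Deep audits certify the test]\label{thm:audit}
Suppose that Assumption~\ref{ass} holds. Let $\delta\ge K^{-1/2}$ and $b\ge1$ be sequences
with $wb^2\delta\to0$, and suppose that
\begin{enumerate}
\item[(i)] $A_f+A_g=O_p(\delta^2)$ and $A_fA_g=o_p(K^{-1})$;
\item[(ii)] $\E\max_t(\zeta_t^2+\|\xi_t\|^2)\le b^2$ and
$\Pr(\max_{t,q}\|\hat q_t-q_t\|\le b)\to1$.
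\end{enumerate}
If $m\gg\delta\sqrt K$, then the GTCM is oracle-equivalent on the events \eqref{eq:audit}.
\end{theorem}

Nothing is assumed about the refits, or about any expectation involving the
learners. Whenever $(T^\circ,\hat\Sigma^\circ)$ has the limit given by SS, the audited test
has asymptotic size at most $\alpha$. It also has their local power if
$\Pr(\mathcal E_K)\to1$.

The condition on $m$ cannot be weakened, even to a large constant multiple of
$\delta\sqrt K$. Indeed, let $K^{-1/2}\ll\delta\ll1$, $r=1$ and $m=O(\delta\sqrt K)$. For
fixed $\tau$, Theorem~\ref{thm:lower} bounds the ratio of worst-case power to level
uniformly in $\alpha$. For the oracle test, the limit of this ratio diverges as
$\alpha\to0$.

\begin{remark}[Least squares]
An audit need not enumerate subsets. For least squares with a scalar response, let
$h$ be the largest leverage and $\hat r$ the largest absolute residual. Deleting $k$
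rows leaves a Gram matrix at least $1-kh$ times the original one. By the normal
equations, no fitted value then moves by more than $kh\hat r/(1-kh)$, provided $kh<1$.
A block removes at most $w$ rows, so $D_q^{(m)}\le(2wh\hat r)^2$ whenever $mwh\le1/2$.
This certificate is computed from a single fit and involves no moments of inverse
Gram matrices.
\end{remark}

\subsection{Dispensing with stability}

\begin{theorem}[Stabilised GTCM]\label{thm:stabilise}
Suppose that Assumption~\ref{ass} holds and that, with probability tending to one,
$\|\hat q_t^{[J]}-q_t\|\le\delta_q$ for all $t$, all $|J|\le4n$ and $q\in\{f,g\}$. If
\[
\delta_f\delta_g=o(K^{-1/2}),\qquad w(\delta_f^2+\delta_g^2)(1+V/n^2)\to0,
\]
then the stabilised GTCM is oracle-equivalent.
\end{theorem}

With $V=K$ and bounded $w$, the depth required is again $n\gg\delta\sqrt K$. Smaller $V$
saves refits by withholding more data. Theorem~\ref{thm:lower} shows that this
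exchange is nearly the best possible.

\begin{corollary}[Depth against number of refits]\label{cor:trade}
Let $K^{-1/2}\ll\delta\ll K^{-1/4}$ and $1\le m\le K$.
\begin{enumerate}
\item[(i)] Suppose that $m\min\{m,\log(N+1)\}\ll K\delta^2$, and fix $\tau>0$. Every
$(m,N)$-test of asymptotic level $\alpha$ uniformly over $\mathcal N(\tau/\sqrt K,\delta)$
has worst-case power at most $\alpha+o(1)$ over $\mathcal A(\tau/\sqrt K)$.
\item[(ii)] Suppose that Assumption~\ref{ass} holds with fixed $l,r$, that
$N\ge K^{16(r+1)}$, and that $m\min\{m,\log N/\log K\}\gg K\delta^2$. Then $n$ and $V$ can
be chosen so that the stabilised GTCM is an $(m,N)$-test, and is oracle-equivalent
for all learners whose fits and refits have error at most $\delta$ at every $t$.
\end{enumerate}
\end{corollary}

For $N=\infty$ the two parts match. For finite $N$ we have not closed the factor
$\log K$ between them. We also leave open whether mean-square accuracy suffices in
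Theorem~\ref{thm:stabilise}, and the extension of the positive results to estimated
weights.

\appendix

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:fail}}

We first write a mixture of alternatives as a mixture of nulls in which each fitted
value leaks a little information about the data. We then generate all the leaks from
one seed, so that small changes to the sample rarely affect them.

\subsection{An exponential race}

Let $(E_\omega)$ be independent standard exponential variables indexed by a countable
set. For a positive mass function $\Pi$, the \emph{winner} is the minimiser of
$E_\omega/\Pi(\omega)$.

\begin{lemma}\label{lem:race}
For positive mass functions $\Pi_0,\dots,\Pi_N$ with $N<\infty$, the probability that
$\omega$ wins for all of them is $\Pi_0(\omega)/R(\omega)$, where
\[
R(\omega)=\sum_{\omega'}\Pi_0(\omega')\max_{0\le k\le N}
\frac{\Pi_k(\omega')\Pi_0(\omega)}{\Pi_0(\omega')\Pi_k(\omega)} .
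\]
In particular, the winner for $\Pi_0$ exists almost surely and has law $\Pi_0$.
\end{lemma}

\begin{proof}
The event is that $E_{\omega'}>E_\omega\max_k\Pi_k(\omega')/\Pi_k(\omega)$ for all
$\omega'\ne\omega$. Integrating over $E_\omega$ gives the probability
$\{\sum_{\omega'}\max_k\Pi_k(\omega')/\Pi_k(\omega)\}^{-1}$.
\end{proof}

\subsection{Matching the two mixtures}

Let $L=\lceil1/\delta\rceil\in[2,2/\delta]$ and $a_i=(2i-L-1)/(2L)$ for $i\in[L]$. These
points have mean zero and mean square $(L^2-1)/(12L^2)\ge1/16$. Put
\[
u_0=a_1,\qquad u_j=(a_j+a_{j+1})/2\quad(0<j<L),\qquad u_L=a_L,
\]
with weights $\pi_0=\pi_L=1/(2L)$ and $\pi_j=1/L$ otherwise. For
$z=(x,y)\in\{-1,1\}^2$ define
\[
\pp_i(z)=\frac{(1+a_ix)(1+\varrho\theta a_iy)}4,\qquad
\qq_j(z)=\frac{1+u_jx+\theta(1-u_j^2)xy}4,
\]
where $\varrho=\sum_j\pi_j(1-u_j^2)/(L^{-1}\sum_ia_i^2)\le16$. Under $\pp_i$ the two signs
are independent, with means $a_i$ and $\varrho\theta a_i\in[-8\theta,8\theta]$. Since
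$4\qq_j=(1+u_jx)\{1+\theta(x-u_j)y\}$, the law $\qq_j$ has the form required in
$\mathcal A(\theta)$, with $g_t=u_j$. Both mass functions are at least $1/9$. The choice
of $\varrho$ gives
\begin{equation}\label{eq:balance}
L^{-1}\sum_i\pp_i=\sum_j\pi_j\qq_j .
\end{equation}

Set $\pp_0=\pp_{L+1}=0$ and $h_0=0$, and define recursively
\begin{equation}\label{eq:flow}
h_{j+1}-h_j=\pi_j\qq_j-(\pp_j+\pp_{j+1})/(2L),\qquad0\le j\le L .
\end{equation}
By \eqref{eq:balance}, $h_{L+1}=0$. The right side of \eqref{eq:flow} vanishes at
$\theta=0$, and $\qq_j$ and $\pp_i$ differ from their values at $\theta=0$ by at most
$\theta/4$ and $3\theta$. Hence $|h_{j+1}-h_j|\le13\theta/(4L)$ and $|h_i|\le13\theta/4$.

Let $c_i=2Lh_i/\pp_i$ for $i\in[L]$, and let $c_0=c_{L+1}=0$. Using also
$|\pp_{j+1}-\pp_j|\le C/L$ for $0<j<L$, we obtain
\begin{equation}\label{eq:c}
|c_i|\le\epsilon:=60L\theta\le\frac{120\,\theta}\delta\le\frac12,\qquad
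|c_{j+1}-c_j|\le C\theta\quad(0\le j\le L).
\end{equation}

Now draw $i$ uniformly from $[L]$, then $z$ from $\pp_i$, and then a sign $\omega$ with
mass function $\{1+\omega c_i(z)\}/2$. Put $j=i-(1+\omega)/2$, so that
$|u_j-a_i|\le\delta$. A given value of $j$ arises from $(i,\omega)=(j+1,1)$ or $(j,-1)$.
By \eqref{eq:flow},
\begin{equation}\label{eq:match}
\Pr(j,z)=\Big\{\frac{\pp_{j+1}(z)}{2L}+h_{j+1}(z)\Big\}
+\Big\{\frac{\pp_j(z)}{2L}-h_j(z)\Big\}=\pi_j\qq_j(z).
\end{equation}
Thus a null observation with fitted value $u_j$ has the same law as an alternative
observation with true mean $u_j$.

\subsection{The learner and the power bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $i_1,\dots,i_K$ independently and uniformly. Independently, draw exponentials
$E_{\boldsymbol\omega}$ for $\boldsymbol\omega\in\{-1,1\}^K$. These draws specify an instance.
Its data $z_t=(X_t,Y_{t+1})$ are independent with laws $\pp_{i_t}$. Its learner for $g$
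reads pairs $z'_t$ from the input, writing $z'_t=*$ if an entry is missing or is not a
sign. With $c_i(*)=0$, it finds the winner for
\[
\Pi(\boldsymbol\omega)=\prod_{t=1}^K\frac{1+\omega_tc_{i_t}(z'_t)}2
\]
and returns $\hat g_t=u_{j_t}$, where $j_t=i_t-(1+\omega_t)/2$. Almost every such instance
belongs to $\mathcal N(\theta,\delta)$. By Lemma~\ref{lem:race} and \eqref{eq:match}, under
the mixture the pairs $(j_t,z_t)$ from the full fit are independent with law
$\pi_j\qq_j(z)$. This is also their law under a mixture of instances of
$\mathcal A(\theta)$.

Fix the randomness of the test, over which we average at the end. Let
$\psi(\mathbf z,\mathbf j)\in\{0,1\}$ be its decision when every call returns
$(u_{j_t})_t$. Then $\E\psi$ is its average power over the alternative mixture. The
queries made along this path are functions of $(\mathbf z,\mathbf j)$. Let $\Pi_0$
correspond to the full sample and $\Pi_1,\dots,\Pi_N$ to these queries. Only finitely
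many mass functions can occur, even if $N=\infty$.

On a null instance, the test follows this path whenever all these races have the
same winner. Apply Lemma~\ref{lem:race} for each fixed
$(\mathbf i,\mathbf z,\boldsymbol\omega)$, and then Jensen's inequality. The average null
rejection probability is at least
\[
\E[\psi/R]\ \ge\ \E\big[\psi/\E(R\given\mathbf z,\mathbf j)\big].
\]
It remains to show that $\E(R\given\mathbf z,\mathbf j)\le e^{C\Lambda}$.

Given $(\mathbf i,\mathbf z)$, let $\boldsymbol\omega'$ be an independent draw from $\Pi_0$.
Then $R$ is the expectation over $\boldsymbol\omega'$ of $\max_k\exp(\sum_t\chi_{kt})$, where
\[
\chi_{kt}=\log\frac{\{1+\omega'_tc_{i_t}(z'_{kt})\}\{1+\omega_tc_{i_t}(z_t)\}}
{\{1+\omega'_tc_{i_t}(z_t)\}\{1+\omega_tc_{i_t}(z'_{kt})\}}
\]
and $z'_{kt}$ is pair $t$ in query $k$. One observation enters at most two pairs, so at
most $2m$ terms are nonzero for each $k$. Also
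$|\chi_{kt}|\le2\log\{(1+\epsilon)/(1-\epsilon)\}\le5\epsilon$. Therefore
\begin{equation}\label{eq:R}
R\le e^{10m\epsilon}
\end{equation}
for any collection of queries, which gives the first term in $\Lambda$.

For the second term, condition on $(\mathbf z,\mathbf j)$. The queries are then fixed,
and the triples $(i_t,\omega_t,\omega'_t)$ are independent over $t$. Drop the indices
$k,t$ and put $d_i=c_i(z')-c_i(z)$. Taylor expansion gives
$\chi=(\omega'-\omega)d_i+O(\epsilon^2)$. The conditional mean of $\omega'd_i$ is that of
$c_i(z)d_i$, which is $O(\epsilon^2)$. By \eqref{eq:match}, the conditional mean of
$\omega d_i$ is
\[
\frac{(\pp_{j+1}d_{j+1}-\pp_jd_j)/(2L)+h_{j+1}d_{j+1}+h_jd_j}{\pi_j\qq_j}
=O(\theta+\epsilon/L+L\theta\epsilon)=O(\theta+\epsilon^2),
\]
where we used \eqref{eq:c}. For $s\ge1$, Jensen's inequality, a union bound and
Hoeffding's lemma now give
\begin{align*}
\log\E(R\given\mathbf z,\mathbf j)
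&\le\frac1s\log\sum_{k=0}^N\E\big[e^{s\sum_t\chi_{kt}}\given\mathbf z,\mathbf j\big]\\
&\le\frac{\log(N+1)}s+Cm(\theta+\epsilon^2)+25sm\epsilon^2 .
\end{align*}
Taking $s=1+\{\log(N+1)/(m\epsilon^2)\}^{1/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fail}]
Use the same mixture with $\theta=\tau_K/\sqrt K$, where $\tau_K\to\infty$ so slowly that
$\tau_K\delta\to0$ and $m\theta/\delta\to0$. Apply Lemma~\ref{lem:race} and \eqref{eq:R} to
all modifications of at most $m$ observations. All the fits agree with probability at
least $e^{-10m\epsilon}\to1$.

By \eqref{eq:match}, the summands $Y_{t+1}(X_t-u_{j_t})$ of the GTCM are independent,
bounded by $3/2$, and have mean at least $3\theta/4$. Hence $T\ge\tau_K/2$, and so
$Q\ge\tau_K^2/9$, with probability tending to one. Also $K^{-1}\sum_ta_{i_t}^2\to1/12$ in
probability. By averaging, we can fix $\mathbf i$ and the exponentials for each $K$ so
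that all three statements continue to hold.

The resulting series consists of independent signs, with
$K^{-1}\sum_t\E[\varepsilon_t^2\xi_t^2]\to11/12$. It therefore satisfies the conditions
that SS place on the series, with $l=r=1$. The six statistics for $g$ are
deterministically $O(\delta^2)$, and those for $f$ are $O(\theta^2)$. The fit $\hat f$
never changes, and $KA_fA_g\le64\tau_K^2\delta^2\to0$. This verifies the remaining
conditions.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}

Here $\varepsilon_t=Y_{t+1}$ and $\xi_t=X_t-1$ are signs. The variable $Y_{t+1}$ is
independent of $(O_s)_{s\ne t+1}$, and $X_t$ is independent of all the other variables.
So the conditions of SS on the series hold with $l=r=1$ and limiting variance one.

Let $\nu_k$ be the noise in bin $k$, which is zero in part~(i). Each $G_k$ has mean
$K/M$, a positive power of $K$ up to constants, and splits by the parity of $s$ into
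two sums of independent bounded variables. Chernoff and union bounds, together with
the exponential tails of the noise, show that the full fit is not truncated with
probability tending to one. Write $k(t,s)=MX_s\mathbf 1\{\beta_s=\beta_t\}-1$. Without
truncation,
\begin{equation}\label{eq:hist}
T=\frac1{\sqrt K}\sum_tY_{t+1}\xi_t-\frac1{K^{3/2}}\sum_{t,s}Y_{t+1}k(t,s)
-\frac M{K^{3/2}}\sum_tY_{t+1}\nu_{\beta_t}.
\end{equation}
The first term is asymptotically standard normal. The noise is centred and
independent of the data, and $Y_{t+1}\mathbf 1\{\beta_t=k\}$ is a martingale difference.
So the last term has second moment $(M/K)^2\E\nu_1^2=O(M/K)$.

In the double sum, the terms with $s\ne t+1$ have mean zero. We have $Z_{t+1}=Z_t$ when
$(Y_t,Y_{t+1})=(-1,1)$, while in the other three cases $Z_t$ and $Z_{t+1}$ are
independent and uniform. Hence $\E[Y_{t+1}k(t,t+1)]=(M-1)/4$.

For the variance, note that $|k(t,s)|\le2M$, and that $\E k(t,s)^2\le2M$ when
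$|t-s|\ge3$. Fix $t$ and condition on $(X_i,Y_i,U_i)$ for $|i-t|\le1$. The terms of row
$t$ with $|s-t|\ge3$ are then centred and $2$-dependent. The same holds for a column.
Every row or column sum therefore has second moment $O(KM)$. Resampling one triple
$(X_i,Y_i,U_i)$ affects at most three rows and two columns. By the Efron--Stein
inequality, the double sum has variance $O(K^2M)$. Thus
\[
T+\frac{(K-1)(M-1)}{4K^{3/2}}\to N(0,1)\quad\text{in distribution}.
\]
Since truncation only reduces the error, the bound on row sums also gives
$\E A_g=O(M/K)$. Hence $\hat\Sigma\to1$ in probability, and both limits for $Q$ follow.

All six statistics are bounded because of the truncation, $B_g=A_g$, and $A_f=0$. In
part~(i), one deletion moves a fitted value by at most $2M/K$, which gives the stated
stability bound.

In part~(ii), generate the noisy vector of bin sums as the winner of a race on
$\mathbb Z^M$ for $\Pi(\omega)\propto\exp(-\|\omega-G\|_1\sqrt{M/K})$. By
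Lemma~\ref{lem:race}, the noise has the prescribed law and is independent of the data.
Deleting $m$ observations changes $G$ by at most $2m$ in $\ell_1$ norm. By the same
lemma, all these refits agree with probability at least $\exp(-4m\sqrt{M/K})\to1$.
Taking $m=1$ shows that $\Pr(S_g=0)\to1$ and $\E\tilde S_g\to0$. \qed

\section{Proofs of Theorems \ref{thm:audit} and \ref{thm:stabilise}}

\subsection{Preliminary bounds}

For a set function $e$, let $\I_k(G)$ be the smallest closed interval containing
$\{e(I):I\supseteq G,\ |I|\le k\}$, and let $|\I_k(G)|$ be its length.

\begin{lemma}[Min--max averaging]\label{lem:M}
The value $\M_ne(J)$ depends only on $e(I)$ for $I\supseteq J$. If $J\subseteq J'$,
$|J'\setminus J|\le1$ and $|J'|\le n$, then for every $G$ with $|G|\le n$,
\[
\M_ne(J)\in\I_{4n}(G),\qquad|\M_ne(J')-\M_ne(J)|\le|\I_{4n}(G)|/n .
\]
\end{lemma}

\begin{proof}
The first claim is immediate. For $2n\le k\le3n$, let $e_k(J)$ be the min--max in
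\eqref{eq:M}. Taking $I=J\cup G$ shows that $e_k(J)\le\max\I_{4n}(G)$. Taking
$I'=I\cup G$ for each $I$ shows that $e_k(J)\ge\min\I_{4n}(G)$. The same bounds hold
for $J'$.

Next, $e_{k+1}(J')\le e_k(J)\le e_k(J')$. The left inequality holds because replacing
$I$ by $I\cup J'$ cannot increase the inner maximum. The right one holds because the
minimum for $J$ is over more sets. Summing over $k$ and telescoping gives
$0\le n\{\M_ne(J')-\M_ne(J)\}\le e_{2n}(J')-e_{3n}(J')$.
\end{proof}

Let $e^f_t$ and $e^g_t$ be the errors, fitted minus true, of the fits in use. By
\eqref{eq:local},
\[
T-T^\circ=\frac1{\sqrt K}\sum_tW_t\big(e_t^fe_t^g-\zeta_te_t^g-\xi_te_t^f\big)
-\frac1K\sum_tW_t(\xi_t^\top\tau)e_t^g .
\]
In both theorems, the product term and the last sum are $o_p(1)$ by Cauchy--Schwarz.
The mean squared difference between the fitted and oracle summands is
$O_p(b^2\delta^2)$ in Theorem~\ref{thm:audit} and $O_p(\delta_f^2+\delta_g^2)$ in
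Theorem~\ref{thm:stabilise}. With Assumption~\ref{ass}(i), this gives
$\hat\Sigma-\hat\Sigma^\circ=o_p(1)$.

It remains to control finitely many scalar sums $K^{-1/2}\sum_t\eta_te_t$. For $q=g$ we
have $\eta_t=W_t\zeta_t$, and $e_t$ is a coordinate of $e^g_t$. For $q=f$, the multiplier
$\eta_t$ is a coordinate of $W_t\xi_t$, and $e_t=e^f_t$. Let $\mathcal F_t$ be generated by
the seed and the observations outside $\Delta_t$, omitting $X$ when $q=f$. The window
$\mathcal L_s=\{s-l+1,\dots,s\}$ is disjoint from $\Delta_t$ if $s=t$ or $|s-t|\ge w$.
Assumption~\ref{ass}(ii) therefore gives the following fact.
\begin{itemize}
\item[(F1)] If a fit omits $\Delta_t$, its error at time $s$ is $\mathcal F_t$-measurable
whenever $s=t$ or $|s-t|\ge w$.
\end{itemize}
For $|s-t|\ge w$, the variable $\eta_s$ is measurable with respect to $\mathcal F_t$ when
$q=g$, and with respect to $\mathcal F_t$ and $\phi(\bar X_s)$ when $q=f$. Conditioning on
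these and using Assumption~\ref{ass}(iii) gives a second fact.
\begin{itemize}
\item[(F2)] There are random variables $\mu_t\ge0$ with $\sum_t\E\mu_t^2=o(K^{-1})$ such that
$|\E[\eta_t\eta_sx]|\le\E[\mu_t|\eta_sx|]$ for all $|s-t|\ge w$ and all bounded
$\mathcal F_t$-measurable $x$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:audit}}

We build surrogate errors that are stable on every sample and are close to the true
errors when the audit is passed. The construction is a discrete version of Whitney's
extension: it smooths at a scale given by the distance to a well-behaved subsample.
The second-moment calculation in Step~4 then follows the double-deletion argument
of SS.

\medskip\noindent\emph{Step 1: reductions.}
Decreasing $m$ enlarges $\mathcal E_K$. Since $wb^2\delta\to0$ and $\delta\sqrt K\ge1$, we
may assume that $m=4n_*$ with $n_*\ge2$ a power of two, and that
\begin{equation}\label{eq:mrange}
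\delta\sqrt K\ll m\ll\sqrt K/(wb^2).
\end{equation}
Put $\nu=2\rho_K^{1/2}+(\delta\sqrt K/m)^{1/2}\to0$, and assume $\nu\le1$. Let $e_t(I)$ be
the relevant coordinate of $\hat q_t^{-I}-q_t$, truncated to $[-b,b]$. Truncation does
not increase differences, and $e_t(\varnothing)=e_t$ for all $t$ with probability
tending to one.

\medskip\noindent\emph{Step 2: good deletions.}
Write $\I_{t,k}$ for the intervals of the set function $e_t(\cdot)$. For $|G|\le n_*$ let
\[
\gamma_t(G)=\max\Big\{\max_{1\vee|G|\le k\le m}\frac{|\I_{t,k}(G)|}k,\
\max_{x\in\I_{t,m}(G)}\frac{|x|}m\Big\}.
\]
Say that $G$ \emph{hides} $t$ if $\Delta_G$ meets $\mathcal L_t$. A set $G$ hides at most
$|G|w$ times. Call $G$ \emph{good} if the sum of $\gamma_t(G)^2$ over the times that it
does not hide is at most $\nu^2$.

Enlarging $G$ cannot increase $\gamma_t(G)$ or uncover a hidden time. So supersets of a
good set, of size at most $n_*$, are good. Whether $G$ is good is determined by the
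seed and the observations outside $\Delta_G$, and so it is $\mathcal F_t$-measurable for
each $t\in G$.

For $1\le|J|\le2$, let $\ell(J)$ be the least size of a good superset of $J$, or $n_*$ if
there is none. Then
\begin{equation}\label{eq:ell}
1\le\ell(\{t\})\le\ell(\{t,s\})\le\ell(\{t\})+1 .
\end{equation}

\medskip\noindent\emph{Step 3: surrogate errors.}
Put $F_{t,n}(J)=\M_ne_t(J)$ for $n=2,4,8,\dots,n_*$, and $F_{t,2n_*}(J)=0$. Consider the
piecewise linear function on $[1,n_*]$ that equals $F_{t,n}(J)$ at $n/2$ for each of
these $n$, including $2n_*$. Let $x_t(J)$ be its value at $\ell(J)$. Write
\[
x_t=x_t(\{t\}),\qquad x_{ts}=x_t(\{t,s\}),\qquad y_{ts}=x_t-x_{ts},
\]
and let $\bar x_t=\max_s|x_{ts}|\le b$ and $\bar y_t=\max_s|y_{ts}|\le2b$. Note that
$x_{tt}=x_t$.

If there is no good set, all these variables vanish. Otherwise let $G$ be a good set
of least size. We claim that
\begin{equation}\label{eq:claim}
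\bar x_t\le m\gamma_t(G),\qquad\bar y_t\le20\gamma_t(G).
\end{equation}
By \eqref{eq:ell}, both $\ell(\{t\})$ and $\ell(\{t,s\})$ lie in $[n/2,n]$ for some
$n\in\{2,4,\dots,n_*\}$. Then $|G|\le n$, so Lemma~\ref{lem:M} applies at scale $n$, and
also at scale $2n$ if $n<n_*$. The two values being interpolated lie in
$\I_{t,m}(G)\cup\{0\}$, which proves the first bound. Each of them moves by at most
$4\gamma_t(G)$ when $s$ is added to $\{t\}$. They differ from one another by at most
$8n\gamma_t(G)$: for $n<n_*$ both lie in $\I_{t,8n}(G)$, and for $n=n_*$ one is zero and
the other is at most $4n\gamma_t(G)$ in absolute value. The slope is therefore at most
$16\gamma_t(G)$. Since $\ell$ moves by at most one, this proves the second bound.

Use \eqref{eq:claim} at the times that $G$ does not hide, and the bounds $b$ and $2b$
at the others. On every sample,
\begin{equation}\label{eq:sure}
\sum_t\bar x_t^2\le m^2\nu^2+mwb^2\le2m^2wb^2,\qquad
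\sum_t|\eta_t|\bar y_t\le20\nu\|\eta\|_2+2mwb\|\eta\|_\infty .
\end{equation}

\medskip\noindent\emph{Step 4: the second moment.}
We expand $K^{-1}\E(\sum_t\eta_tx_t)^2$, using $\E\|\eta\|_2^2\le CK$ and
$\E\|\eta\|_\infty^2\le Cb^2$. By \eqref{eq:sure}, the pairs with $|s-t|<w$ contribute at
most
\[
\frac{2w}K\,\E\Big[\|\eta\|_\infty^2\sum_t\bar x_t^2\Big]\le\frac{Cm^2w^2b^4}K .
\]
For the other pairs, write
\begin{equation}\label{eq:split}
x_tx_s=y_{ts}y_{st}+x_tx_{st}+x_{ts}y_{st}.
\end{equation}
The first terms contribute at most
\[
K^{-1}\E\Big(\sum_t|\eta_t|\bar y_t\Big)^2\le C\big(\nu^2+m^2w^2b^4/K\big).
\]
By (F1), Lemma~\ref{lem:M} and Step~2, the second term in \eqref{eq:split} is
$\mathcal F_t$-measurable and the third is $\mathcal F_s$-measurable. By (F2) and
Cauchy--Schwarz, together they contribute at most
\[
\frac3K\,\E\Big[\|\mu\|_2\|\eta\|_2\sum_t\bar x_t^2\Big]=o(m^2wb^2/K).
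\]
All three bounds tend to zero by \eqref{eq:mrange}. Hence
$K^{-1/2}\sum_t\eta_tx_t=o_p(1)$.

\medskip\noindent\emph{Step 5: comparison on the audit event.}
Let $d_t=\max_{1\le|I|\le m}|e_t(I)-e_t(\varnothing)|/|I|$. Then
$\gamma_t(\varnothing)\le2d_t+|e_t(\varnothing)|/m$, so on $\mathcal E_K$,
\[
\|\gamma(\varnothing)\|_2\le2\rho_K^{1/2}+\sqrt{KA_q}/m .
\]
Since $A_q=O_p(\delta^2)$, the empty set is good on $\mathcal E_K$, apart from an event of
vanishing probability. When it is good, $\ell(\{t\})=1$ and
$x_t=F_{t,2}(\{t\})\in\I_{t,8}(\varnothing)$. Thus
$|x_t-e_t(\varnothing)|\le8\gamma_t(\varnothing)$, and
\[
K^{-1/2}\Big|\sum_t\eta_t\{x_t-e_t(\varnothing)\}\Big|
\le8\nu\|\eta\|_2/\sqrt K=o_p(1).
\]
With Step~4, this completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:stabilise}}

Let $e_t(J)$ be the relevant coordinate of $\hat q_t^{[J]}-q_t$, truncated to
$[-\delta_q,\delta_q]$. Define
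\[
x_t=\M_ne_t(\{v(t)\}),\qquad x_{t,v}=\M_ne_t(\{v(t),v\}),\qquad y_{t,v}=x_t-x_{t,v}.
\]
The operator $\M_n$ commutes with adding a constant. So, with probability tending to
one, $x_t$ is the error of $\check q_t$ for every $t$. Lemma~\ref{lem:M} gives
$|x_t|,|x_{t,v}|\le\delta_q$ and $|y_{t,v}|\le2\delta_q/n$.

We use one bound repeatedly. Suppose that $|\varphi_{ts}|\le c$ for all $t,s$, and that
$\varphi_{ts}$ is $\mathcal F_t$-measurable whenever $|s-t|\ge w$. Since
$\sum_t(\E\mu_t^2)^{1/2}=o(1)$, fact (F2) gives
\begin{equation}\label{eq:pairs}
\sum_{t,s}\big|\E[\eta_t\eta_s\varphi_{ts}]\big|\le CwKc .
\end{equation}

Apply \eqref{eq:split} to all pairs, with $x_{ts}=x_{t,v(s)}$ and $y_{ts}=y_{t,v(s)}$. By
(F1) and \eqref{eq:pairs}, the second and third terms contribute at most
$CwK\delta_q^2$ to $\E(\sum_t\eta_tx_t)^2$. Put
$\Gamma_{vv'}=\sum_{t\in\mathcal B_v}\eta_ty_{t,v'}$. The first terms sum to
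\[
\sum_{v,v'}\Gamma_{vv'}\Gamma_{v'v}\le\sum_{v,v'}\Gamma_{vv'}^2
=\sum_{v'}\sum_{t,s}\eta_t\eta_s\,y_{t,v'}y_{s,v'}\mathbf 1\{v(s)=v(t)\}.
\]
When $v(s)=v(t)$, every fit entering $y_{t,v'}y_{s,v'}$ omits $\Delta_t$. So
\eqref{eq:pairs} applies for each $v'$, with $c=4\delta_q^2/n^2$. Altogether,
\[
K^{-1}\E\Big(\sum_t\eta_tx_t\Big)^2\le Cw\delta_q^2(1+V/n^2)\to0,
\]
which completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:trade}}

For part~(i), take $\theta=\tau/\sqrt K$, so that $\theta/\delta\to0$. For those $K$ with
$m\le\log(N+1)$ we have $m^2\ll K\delta^2$, and the first term in $\Lambda$ tends to zero.
For the other $K$ we have $m\log(N+1)\ll K\delta^2\ll\sqrt K$, and the second term tends
to zero. Now apply Theorem~\ref{thm:lower}.

For part~(ii), note that $m\to\infty$, and choose
\[
n=\Big\lfloor\frac{\min\{m,\log N/\log K\}}{8(r+1)}\Big\rfloor,\qquad
k=\Big\lfloor\frac m{8n}\Big\rfloor,\qquad V=\lceil K/k\rceil .
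\]
For large $K$ we have $n\ge2$ and $k>r$. Each refit withholds at most $4n(k+r)\le m$
observations, and there are at most $(V+1)^{4n}\le K^{8n}\le N$ refits. Finally,
$\delta^2V/n^2\le CK\delta^2/(mn)\to0$, so Theorem~\ref{thm:stabilise} applies with
$\delta_f=\delta_g=\delta$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Angel and Spinka(2019)]{AS}
Angel, O. and Y. Spinka (2019). Pairwise optimal coupling of multiple random
variables. arXiv:1903.00632.

\bibitem[Balakrishnan et~al.(2023)]{BKW}
Balakrishnan, S., E.~H. Kennedy, and L. Wasserman (2023). The fundamental limits of
structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Barber and Samworth(2026)]{BS}
Barber, R.~F. and R.~J. Samworth (2026). Algorithmic stability via ensembling.
arXiv:2609.10428.

\bibitem[Bun et~al.(2023)]{Bun}
Bun, M., M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar,
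and J. Sorrell (2023). Stability is stable: connections between replicability,
privacy, and adaptive generalization. In \emph{STOC}.

\bibitem[Chakraborty et~al.(2026)]{CLB}
Chakraborty, A., Y. Luo, and R.~F. Barber (2026). Stability and accuracy trade-offs
in statistical estimation. arXiv:2601.11701.

\bibitem[Chen et~al.(2022)]{CSA}
Chen, Q., V. Syrgkanis, and M. Austern (2022). Debiased machine learning without
sample-splitting for stable estimators. In \emph{NeurIPS}.

\bibitem[Chernozhukov et~al.(2018)]{DML}
Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and
J. Robins (2018). Double/debiased machine learning for treatment and structural
parameters. \emph{Econometrics Journal} 21, C1--C68.

\bibitem[Dwork et~al.(2015)]{Dwork}
Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth (2015).
Preserving statistical validity in adaptive data analysis. In \emph{STOC}.

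\bibitem[Fang et~al.(2022)]{FDY}
Fang, J., W. Dong, and K. Yi (2022). Shifted inverse: a general mechanism for
monotonic functions under user differential privacy. In \emph{CCS}.

\bibitem[Kim and Barber(2023)]{KB}
Kim, B. and R.~F. Barber (2023). Black-box tests for algorithmic stability.
\emph{Information and Inference} 12.

\bibitem[Kohli and Laskowski(2023)]{KL}
Kohli, N. and P. Laskowski (2023). Differential privacy for black-box statistical
analyses. \emph{Proceedings on Privacy Enhancing Technologies}.

\bibitem[Linder et~al.(2025)]{LRSS}
Linder, E., S. Raskhodnikova, A. Smith, and T. Steinke (2025). Privately evaluating
untrusted black-box functions. arXiv:2503.19268.

\bibitem[Luo and Barber(2024)]{LB}
Luo, Y. and R.~F. Barber (2024). Is algorithmic stability testable? A unified
framework under computational constraints. arXiv:2405.15107.

\bibitem[Miller et~al.(2013)]{MPX}
Miller, G.~L., R. Peng, and S.~C. Xu (2013). Parallel graph decompositions using
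random shifts. In \emph{SPAA}.

\bibitem[Shah and Peters(2020)]{SP}
Shah, R.~D. and J. Peters (2020). The hardness of conditional independence testing
and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.

\bibitem[Shi and Shah(2026)]{SS}
Shi, J. and R.~D. Shah (2026). Conditional independence testing in time series.
arXiv:2609.20772.

\bibitem[Soloff et~al.(2024)]{SBW}
Soloff, J.~A., R.~F. Barber, and R. Willett (2024). Bagging provides
assumption-free stability. \emph{Journal of Machine Learning Research} 25.

\bibitem[Steinke and Steinke(2025)]{Steinke}
Steinke, G.~F. and T. Steinke (2025). Privately estimating black-box statistics.
arXiv:2510.00322.

\bibitem[Velez(2024)]{Velez}
Velez, A. (2024). Debiased machine learning with many cross-fitting folds.
arXiv:2411.01864.

\end{thebibliography}
\end{document}
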